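# Information-theoretic Classification Accuracy: A Short Proof that Breadth-first Search Finds the Optimal Class Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

The information-theoretic classification accuracy (ITCA) is a criterion for deciding which ambiguous class labels to merge. Zhang, Chen, Zhang, and Li (2022) state that, with the oracle classification algorithm, none of their three search strategies merges differently distributed classes, and that breadth-first search agrees with exhaustive search. Their argument depends on a three-variable inequality checked by numerical optimization. We give a short proof that needs no computer. The key observation is that the gain from merging two same-distributed classes is a positive multiple of the sum of two chord slopes of the concave function $-x\log x$. Consequently, every merge that leads toward the optimum improves the criterion. The proof treats nominal and ordinal labels together.

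**Keywords:** class label combination, breadth-first search, entropy, concavity

## 1 Introduction

Merging class labels makes a classifier correct more often, but it makes each correct prediction less informative. ITCA (Zhang et al., 2022) weighs these two effects by giving a correct prediction the reward $-\log P$, where $P$ is the proportion of the predicted class. The number of ways to merge labels grows at least exponentially, so in practice ITCA is maximized by local search. The theorem of Zhang et al. (2022, Appendix B.3 of the arXiv version) shows that, with an oracle classifier, breadth-first search loses nothing against exhaustive search.

Two lines of work are related to our proof. The first is the original argument, which is the only earlier one we know. It uses a lemma on merging two differently distributed observed classes. It also uses the implication

$$
f(a)+f(b)>f(a+b)\ \Longrightarrow\ f(a)+f(b+c)>f(a+b+c),\qquad f(x)=-x^2\log x,
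\tag{1}
$$

for positive $a,b,c$ with sum less than one, which it checks with a trust-region solver. It then argues by contradiction that some improving path reaches the optimum. We keep two of its ideas. Lemma 1(a) below extends its first lemma to sets of classes, and we also exploit optimality by splitting a class of the optimal combination.

The second line studies superadditivity of functions that, like $f$, are first convex and then concave (Bruckner, 1962; Beckenbach, 1964; Johnson, 1972). Bruckner's test deduces superadditivity on $[0,c]$ from the inequalities $f(x)+f(c-x)\le f(c)$ for all $x\in[0,c]$. Lemma 1(b) is similar in spirit, but it starts from a single split. It uses only the classical monotonicity of chord slopes, and we claim no novelty for it as a fact about real functions.

Our proof is simpler than the original in two ways. First, one identity replaces the numerical optimization. Second, we show directly that all paths to the optimum are improving, so no particular path has to be shown to exist. This also settles a point that the original argument leaves open. The search never reconsiders a rejected combination, so one improving path does not by itself imply that its endpoint is accepted.

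Section 2 gives the definitions, Section 3 contains the whole proof, and Section 4 concludes. Appendix A explains why two conventions, on ties and on ordinal labels, are needed for the statement to hold.

## 2 Method

### 2.1 Problem formulation

Let $\boldsymbol X$ be a feature vector and let $Y\in[K_0]=\{1,\dots,K_0\}$ be its observed class, where $K_0\ge2$ and $p_i=\mathbb P(Y=i)>0$. Write $P_A=\sum_{i\in A}p_i$. A *class combination* is a partition of $[K_0]$, and we call its parts *blocks*. The partition into singletons is $\pi_{K_0}$. We say that $\rho$ *refines* $\sigma$ if every block of $\rho$ lies in a block of $\sigma$.

Two observed classes belong to the same *true class* if they give the same conditional distribution of $\boldsymbol X$. A block is *pure* if it lies in one true class. The set $\mathcal A^*$ of *split true class combinations* consists of the combinations whose blocks are all pure.

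For nominal labels, every combination with at least two blocks is *allowed*. For ordinal labels, the blocks must also be intervals, and the true classes are understood to be intervals, as in the ordinal simulations of Zhang et al. (2022).

A *cut* divides a block into two nonempty blocks, which must be intervals in the ordinal case. Cutting one block of an allowed combination $\rho$ gives another allowed combination, called a *parent* of $\rho$. The reverse step is a *merge*.

### 2.2 Population-level ITCA with the oracle algorithm

When $Y$ lies in the true class $T$, the *oracle classification algorithm* draws $j\in T$ with probability $p_j/P_T$ and predicts the block containing $j$. Thus the probability that $Y\in B$ and the oracle predicts the block $B$ is

$$
q(B)=\sum_T\frac{P_{B\cap T}^2}{P_T}>0,
$$

where $T$ ranges over the true classes. The population-level ITCA weights the conditional accuracy $q(B)/P_B$ by $-P_B\log P_B$. It therefore equals

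$$
F(\pi)=\sum_{B\in\pi}v(B),\qquad v(B)=-q(B)\log P_B .
$$

Merging blocks $A$ and $B$ changes $F$ by the *gain*

$$
\Delta(A,B)=v(A\cup B)-v(A)-v(B).
$$

### 2.3 Search strategies

**Exhaustive search** returns an allowed combination $\pi^{\rm ES}$ that maximizes $F$.

**Greedy search** starts at $\pi_{K_0}$ and repeatedly makes a merge of largest gain, as long as a merge of positive gain exists. Its output is $\pi^{\rm GS}$.

**Breadth-first search (BFS)** starts by accepting $\pi_{K_0}$ and placing it in a queue. On removing $\pi$ from the queue, it visits each not yet visited allowed combination $\rho$ that has $\pi$ as a parent. It accepts and enqueues $\rho$ if $F(\rho)>F(\pi)$, and it marks $\rho$ as visited in either case. Once the queue is empty, it returns an accepted combination $\pi^{\rm BFS}$ with the largest value of $F$.

Zhang et al. (2022) do not specify how ties are resolved. We let exhaustive search and BFS break ties in their final choice by the same fixed order, in which combinations with more blocks come first. This convention has no effect when the maximizer is unique, and Theorem 2 also covers arbitrary tie-breaking.

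## 3 Properties of the search strategies with the oracle algorithm

**Lemma 1 (sign of the gain).** *Let $A,B\subseteq[K_0]$ be disjoint and nonempty.*

*(a) If no true class meets both $A$ and $B$, then $\Delta(A,B)<0$.*

*(b) Suppose $A\subseteq A'$ and $B\subseteq B'$, where $A'$ and $B'$ are disjoint subsets of one true class $T$. If $\Delta(A',B')>0$, then $\Delta(A,B)>0$.*

**Proof.** (a) Here $q(A\cup B)=q(A)+q(B)$, so

$$
\Delta(A,B)=q(A)\log\frac{P_A}{P_{A\cup B}}+q(B)\log\frac{P_B}{P_{A\cup B}}<0.
$$

(b) Put $a=P_A$, $b=P_B$, and $h(x)=-x\log x$. Then $P_T\,\Delta(A,B)=(a+b)h(a+b)-ah(a)-bh(b)$, that is,

$$
\frac{P_T}{ab}\,\Delta(A,B)=\frac{h(a+b)-h(a)}{b}+\frac{h(a+b)-h(b)}{a}.
\tag{2}
$$

The right side is the sum of the chord slopes of $h$ over $[a,a+b]$ and $[b,a+b]$. The corresponding sum for $(A',B')$ is positive. Passing from $(A',B')$ to $(A,B)$ moves every endpoint weakly to the left. Since $h$ is concave, neither slope decreases, so the sum stays positive. ∎

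**Theorem 2 (Zhang et al., 2022).** *With the oracle classification algorithm, for nominal or ordinal labels,*

$$
\pi^{\rm ES},\ \pi^{\rm BFS},\ \pi^{\rm GS}\in\mathcal A^*
\qquad\text{and}\qquad
\pi^{\rm BFS}=\pi^{\rm ES}.
$$

*If ties are instead broken arbitrarily, the three outputs still lie in $\mathcal A^*$, and $F(\pi^{\rm BFS})=F(\pi^{\rm ES})$.*

**Proof.** *All outputs have pure blocks.* Suppose a maximizer has a block $C$ that is not pure, and let $T$ be the true class of $\min C$. Then $(C\cap T,\,C\setminus T)$ is a cut; in the ordinal case, this is because $C\cap T$ is an initial segment of $C$. By Lemma 1(a), making this cut increases $F$, a contradiction. The two local searches start with pure blocks and accept only merges of positive gain. By Lemma 1(a), two pure blocks with positive gain lie in the same true class, so purity is preserved.

*Every merge toward the optimum improves $F$.* Let $\sigma$ be the first maximizer in the fixed order. No maximizer has more blocks than $\sigma$, so every cut $(A',B')$ of a block of $\sigma$ has $\Delta(A',B')>0$.

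Let $\rho$ be an allowed refinement of $\sigma$, and let $\pi$ be any parent of $\rho$, obtained by a cut $(A,B)$. The set $A\cup B$ lies in a block $C$ of $\sigma$. Extend $(A,B)$ to a cut $(A',B')$ of $C$: for nominal labels take $(A,\,C\setminus A)$, and for ordinal labels cut $C$ at the boundary between $A$ and $B$. Since $C$ is pure, Lemma 1(b) gives

$$
F(\rho)-F(\pi)=\Delta(A,B)>0.
\tag{3}
$$

*BFS accepts the optimum.* Cut $\sigma$ repeatedly down to singletons and reverse the sequence. This gives a chain of merges from $\pi_{K_0}$ to $\sigma$ through allowed refinements of $\sigma$. If one member of the chain is accepted, the next is visited at the latest when that member is processed. By (3), it is accepted, whichever parent the visit comes from. By induction, BFS accepts $\sigma$. Hence BFS returns a global maximizer under any tie-breaking, and it returns $\sigma=\pi^{\rm ES}$ under the fixed order. ∎

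## 4 Conclusion

The theorem rests on two elementary facts. Monotonicity of the logarithm keeps different true classes apart, and concavity of $-x\log x$ makes every merge inside a block of the optimum profitable. The implication (1) is also a consequence of (2): the right side of (2) equals $[f(a+b)-f(a)-f(b)]/(ab)$ and is nonincreasing in $b$.

## References

E. F. Beckenbach. Superadditivity inequalities. *Pacific Journal of Mathematics*, 14(2):421–438, 1964.

A. M. Bruckner. Tests for the superadditivity of functions. *Proceedings of the American Mathematical Society*, 13:126–130, 1962.

G. D. Johnson. Superadditivity intervals and Boas' test. *Pacific Journal of Mathematics*, 43(2), 1972.

C. Zhang, Y. E. Chen, S. Zhang, and J. J. Li. Information-theoretic classification accuracy: A criterion that guides data-driven combination of ambiguous outcome labels in multi-class classification. *Journal of Machine Learning Research*, 23(341):1–65, 2022. arXiv:2109.00582.

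## Appendix A. Some remarks on the conventions

The following examples are not used in the proof. They show that the statement fails if either convention of Section 2 is dropped.

**Example 1 (ties).** Let $(p_1,p_2,p_3)=(\tfrac14,\tfrac14,\tfrac12)$, with true classes $\{1,2\}$ and $\{3\}$. Then $\Delta(\{1\},\{2\})=0$, as Zhang et al. (2022) also note. Both members of $\mathcal A^*$ are therefore maximizers, but BFS accepts only $\pi_3$. An exhaustive search with arbitrary tie-breaking could return the other one. Without a tie convention, only equality of the values of $F$ can be asserted.

**Example 2 (ordinal true classes that are not intervals).** Take ordinal labels with proportions $(\tfrac18,\varepsilon,\tfrac18,\tfrac34-\varepsilon)$ and true classes $\{1,3\}$, $\{2\}$, and $\{4\}$. The only allowed member of $\mathcal A^*$ is $\pi_4$. However, as $\varepsilon\to0$,

$$
F\bigl(\{\{1,2,3\},\{4\}\}\bigr)-F(\pi_4)\ \longrightarrow\ \tfrac12\log2-\tfrac38\log2>0.
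$$

Thus $\pi^{\rm ES}\notin\mathcal A^*$ for all sufficiently small $\varepsilon>0$.
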